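\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}{Question}
\numberwithin{equation}{section}

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\pf}{pf}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\claim}[2]{\par\smallskip\noindent\textsc{Claim #1.} \textit{#2}\par\smallskip}

\title{Mean numbers of the connected components of the solution sets of skew-symmetric affine vector variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
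\maketitle

\begin{abstract}
Examples of Hieu show that the solution sets of a skew-symmetric affine vector variational inequality can have many more connected components than the problem has criteria. We ask how many they have on average, when the constraint set in $\R^n$ is fixed and the coefficients are Gaussian. For two criteria we obtain an exact formula, valid for every polyhedral constraint set. On a cone the mean is a linear combination of the conic intrinsic volumes, and it is within $1$ of the Gaussian width of the cone divided by $\sqrt{2\pi}$. Thus homogeneous constraints, however numerous, keep the mean at most $1+\sqrt{n/(2\pi)}$, whereas $p$ inhomogeneous constraints in $\R^3$ can raise it above $p/16$. For unconstrained problems with any fixed number $m\ge2$ of criteria, the mean has the exact order $n^{(m-1)/2}$.
\end{abstract}

\section{Introduction}

Vector variational inequalities go back to Giannessi \cite{G80}. Yen and Yao \cite{YY} studied the topology of their solution sets in the monotone affine case. These sets have finitely many connected components \cite{HYY}, all unbounded as soon as there are two of them \cite{H2}. For the related class of convex polynomial multi-objective problems, a connectedness theorem without boundedness assumptions appeared recently in \cite{H3}.

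Skew-symmetric affine vector variational inequalities (skew-symmetric AVVIs) behave differently. Using the Pfaffian, Hieu \cite{H1} proved that a nondegenerate unconstrained problem of this kind, with two criteria and an even number $n$ of variables, has at most $n+1$ components. He also built problems with $p\le n/2$ constraints and $n/2+p+1$ components, which refutes the conjecture from \cite{YY} that the number of criteria is an upper bound. His matrices are anti-diagonal, and his constraints are fitted to them. This suggests a question which, as far as we know, has not been considered: \textit{How many components does a skew-symmetric AVVI have on average, and which features of the constraint set determine the answer?}

We take the coefficients to be independent standard normal variables. For two criteria, the mean number of components is then an explicit sum of products of angles over the faces of the constraint set (Theorem \ref{main}). For a cone, this sum is an average of the means for unconstrained problems in dimensions $0,\dots,n$, weighted by the intrinsic volumes. Among cones other than subspaces, adding constraints can never increase it (Theorem \ref{cone}). For general polyhedra it is unbounded already in $\R^3$, which gives a negative answer to the second closing question of \cite{H1} (Theorem \ref{inhom}). For unconstrained problems with $m$ criteria, the mean has the order $n^{(m-1)/2}$ (Theorem \ref{many}). So the growth with $n$ found in \cite{H1} persists on average, with half the exponent that constructions of Hieu's type give.

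The closest probabilistic results known to us are the following. Real roots of Gaussian matrix pencils are counted in \cite{EKS} for general matrices and in \cite{LL} for symmetric ones. The support of the optimal strategy of one random skew-symmetric game is described by a theorem of Roberts and Brandl \cite{Br}, and intrinsic volumes describe the solution of one random conic program \cite{AB}. Square-root laws for the number of components of zero sets of Gaussian polynomials were proved by Gayet and Welschinger \cite{GW}. For $m$ criteria we follow the pattern of that subject, counting critical points for the upper bound and using the barrier method of Nazarov and Sodin \cite{NS} for the lower one. The Pfaffian of a Gaussian matrix is not Gaussian, so both steps need new estimates.

Section 2 fixes the model and recalls the tools. Section 3 treats two criteria, and Section 4 an arbitrary number of criteria.

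\section{Preliminaries}

Let $K\subset\R^n$ be a nonempty polyhedral convex set, and let $F_i(x)=M_ix+q_i$, $i=1,\dots,m$, where $M_i^T=-M_i$. A point $x\in K$ belongs to the \textit{Pareto solution set} $\Sol$ if there is no $y\in K$ with
$$\big(\langle F_1(x),x-y\rangle,\dots,\langle F_m(x),x-y\rangle\big)\in\R^m_+\setminus\{0\}.$$
Replacing $\R^m_+\setminus\{0\}$ by the interior of $\R^m_+$ defines the \textit{weak Pareto solution set} $\Sol^w$.

For $\xi\in\R^m$ we write $F_\xi=\sum_i\xi_iF_i$, and likewise $M_\xi$, $q_\xi$. With $N_K(x)$ denoting the normal cone, put
$$\Phi(\xi)=\{x\in K:\ -F_\xi(x)\in N_K(x)\}.$$
This set is convex because $F_\xi$ is monotone \cite{FP}. It does not change when $\xi$ is multiplied by a positive number, so we take the weights from $S_+=\{\xi\in\R^m_+:|\xi|=1\}$. Those with positive coordinates form $S_+^\circ$.

\begin{theorem}[see \cite{LKLY,LY}]\label{scal}
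One has $\Sol^w=\Phi(S_+)$ and $\Sol=\Phi(S_+^\circ)$.
\end{theorem}

The \textit{graph} of the problem is the closed semi-algebraic set $\G=\{(\xi,x):\xi\in S_+,\ x\in\Phi(\xi)\}$. Its part over $S_+^\circ$ is denoted by $\G^\circ$. We write $\chi(X)$ for the number of connected components of $X$, with $\chi(\emptyset)=0$.

\begin{lemma}\label{graph}
If $\G$ is a topological manifold with boundary whose interior is $\G^\circ$, then $\chi(\Sol)=\chi(\Sol^w)=\chi(\G)$.
\end{lemma}

\begin{proof}
The projection $\G\to\Sol^w$ is onto, and it is closed since $S_+$ is compact. Each fiber is the intersection of $S_+$ with a convex cone, hence connected. So the projection induces a bijection of components. The interior of each component of $\G$ is nonempty and connected. By Theorem \ref{scal}, each component of $\Sol^w$ therefore contains exactly one component of $\Sol$.
\end{proof}

A skew-symmetric matrix will be called \textit{Gaussian} if its entries above the diagonal are independent standard normal variables. The AVVI is \textit{Gaussian} if $K$ is deterministic and
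$$A_i=\begin{bmatrix}M_i&q_i\\-q_i^T&0\end{bmatrix},\qquad i=1,\dots,m,$$
are independent Gaussian matrices. Their joint law is invariant under simultaneous orthogonal conjugation. Moreover, for orthonormal weights $\xi$ the matrices $A_\xi=\sum_i\xi_iA_i$ are again independent and Gaussian. By skew-symmetry,
\begin{equation}\label{homog}
A_\xi(x,1)=\big(F_\xi(x),-\langle F_\xi(x),x\rangle\big).
\end{equation}

For a skew-symmetric matrix $M$ of odd order $\nu$, define $W(M)\in\R^\nu$ by
$$\langle W(M),h\rangle=\pf\begin{bmatrix}M&h\\-h^T&0\end{bmatrix}\qquad\forall h\in\R^\nu,$$
where $\pf$ is the Pfaffian. Up to signs, the coordinates of $W(M)$ are the principal Pfaffians of order $\nu-1$. One has $MW(M)=0$, and $W(M)\ne0$ exactly when $M$ has rank $\nu-1$. Also $W(QMQ^T)=QW(M)$ for $Q\in SO(\nu)$, and for invertible $B$
\begin{equation}\label{W}
W\left(\begin{bmatrix}B&b\\-b^T&0\end{bmatrix}\right)=\pf(B)\,(-B^{-1}b,1).
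\end{equation}

Let $B$ be Gaussian of even order $j$. Rotating its last column onto a coordinate axis and using induction, one sees that $\pf^2(B)$ is a product of independent chi-square variables with $j-1,j-3,\dots,1$ degrees of freedom. Hence
\begin{equation}\label{moments}
\E\pf^2(B)=(j-1)!!,\qquad \E\pf^4(B)=(j-1)!!\,(j+1)!!.
\end{equation}

\begin{theorem}[see {\cite[(2.1)]{DF}} and {\cite[Theorem 1]{RR}}]\label{spec}
Let $\pm\mathrm i\sigma_1,\dots,\pm\mathrm i\sigma_s$, with $0<\sigma_1<\dots<\sigma_s$, be the nonzero eigenvalues of a Gaussian matrix of order $2s+\delta$, $\delta\in\{0,1\}$. The density of $(\sigma_1,\dots,\sigma_s)$ is proportional to
$$\prod_i\sigma_i^{2\delta}e^{-\sigma_i^2/2}\prod_{i<j}(\sigma_i^2-\sigma_j^2)^2.$$
For $\delta=1$ and fixed $k$, the variable $s\sigma_k^2$ converges in law as $s\to\infty$.
\end{theorem}

The last assertion is the case $\beta=2$, $a=1/2$ of \cite{RR}, applied to the points $\sigma_i^2/2$. If a subscript indicates the order of the matrix, the two densities give
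\begin{equation}\label{bias}
\E_{2s+1}\,\varphi(\sigma)=\E_{2s}[\pf^2\cdot\,\varphi(\sigma)]\big/\E_{2s}\pf^2
\end{equation}
for every measurable $\varphi\ge0$. In order $2s$, the number $\pf^2\cdot\sum_i\sigma_i^{-2}$ is the sum of the principal minors of order $2s-2$. So \eqref{moments} and \eqref{bias} yield
\begin{equation}\label{inverse}
\E_{2s+1}\sum_i\sigma_i^{-2}=\binom{2s}{2}\frac{(2s-3)!!}{(2s-1)!!}=s.
\end{equation}

\section{Bicriteria Gaussian affine vector variational inequalities}

In this section $m=2$, and we identify $\xi=(\cos\theta,\sin\theta)$ with $\theta\in[0,\pi/2]$. Put $a_0=0$ and
$$a_{2s-1}=a_{2s}=\frac{\Gamma(s+\frac12)}{\sqrt\pi\,\Gamma(s)}=\frac{s}{4^s}\binom{2s}{s},\qquad
\mu_j=\begin{cases}a_j+1&\text{if $j$ is even},\\ a_j&\text{if $j$ is odd}.\end{cases}$$
The sequence $a_j$ is nondecreasing, and $a_j\sim\sqrt{j/(2\pi)}$.

Consider a closed semi-algebraic subset of $S_+\times\R^n$ of dimension at most one. Its part where $|x|$ is large is a finite disjoint union of arcs going to infinity, which we call its \textit{ends}. Along an end, $\theta$ and $x/|x|$ converge.

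\subsection{Unconstrained problems}

\begin{lemma}\label{roots}
For independent Gaussian matrices $B_1,B_2$ of order $2s$, the function $\pf(\cos\theta\,B_1+\sin\theta\,B_2)$ has on average $a_{2s}$ zeros in $[0,\pi/2]$.
\end{lemma}

\begin{proof}
Put $\nu=2s-1$. The function equals $\langle W(M_\theta),\cos\theta\,h_1+\sin\theta\,h_2\rangle$, where $M_\theta$ is the leading block of order $\nu$ and $h_1,h_2$ are standard normal vectors, independent of each other and of these blocks. Skew-symmetric matrices of order $\nu$ and corank at least $3$ form a set of codimension $3$ (empty if $\nu=1$). The curve $M_\theta$ almost surely avoids it, so $z(\theta)=W(M_\theta)/|W(M_\theta)|$ is well defined.

By the formula of Edelman and Kostlan \cite{EK}, the mean number of zeros given the blocks is $1/\pi$ times the length of the spherical curve $(\cos\theta\,z(\theta),\sin\theta\,z(\theta))$. The speed of this curve is $(1+|\dot z|^2)^{1/2}$.

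We have $M_\theta\dot z=-\dot M_\theta z$ and $\dot z\perp z$. Since $\dot M_\theta$ is Gaussian and independent of $M_\theta$, the vector $\dot M_\theta z$ is conditionally standard normal in $z^\perp$. By \eqref{bias} and \eqref{W}, the mean speed is
$$\frac{\E\big[\pf^2(B)\,(1+|B^{-1}b|^2)^{1/2}\big]}{\E\pf^2(B)}=\frac{\E\big[|W|\,|W_\nu|\big]}{\E W_\nu^2},$$
where $B$ and $b$ are the blocks, as in \eqref{W}, of a Gaussian matrix $M$ of order $\nu$, and $W=W(M)$. The law of $W$ is rotation invariant. So, with $u$ uniform on $S^{\nu-1}$, the last ratio equals
$$\frac{\E|u_\nu|}{\E u_\nu^2}=\frac{\nu\,\Gamma(\nu/2)}{\sqrt\pi\,\Gamma((\nu+1)/2)}=2a_{2s}.$$
It remains to integrate over $[0,\pi/2]$ and divide by $\pi$.
\end{proof}

\begin{theorem}\label{free}
For the bicriteria Gaussian problem with $K=\R^n$,
$$\E\chi(\Sol)=\E\chi(\Sol^w)=\mu_n,$$
and $\G$ has on average $2a_n$ ends.
\end{theorem}

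\begin{proof}
Let $n$ be even, and let $Z$ be the number of zeros of $\pf M_\theta$. Almost surely $Z$ is finite, and $0$ and $\pi/2$ are not zeros. As $q_1,q_2$ are independent of $M_1,M_2$, almost surely $q_\theta$ is outside the range of $M_\theta$ at every zero. Thus $\G$ is the graph of $\theta\mapsto-M_\theta^{-1}q_\theta$ over the complement of the zeros. It consists of $Z+1$ arcs and, being closed, has $2Z$ ends.

Let $n$ be odd, and let $Z$ be the number of zeros of $\pf A_\theta=\langle W(M_\theta),q_\theta\rangle$. Again they are almost surely finite in number and interior. As in Lemma \ref{roots}, $W(M_\theta)$ spans the kernel of $M_\theta$ for all $\theta$. So $\Phi(\theta)$ is a line at each zero and is empty elsewhere. Thus $\G$ consists of $Z$ lines and has $2Z$ ends.

In both cases $\E Z=a_n$ by Lemma \ref{roots}, and Lemma \ref{graph} applies.
\end{proof}

\subsection{Constrained problems}

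For a convex cone $C$ in a subspace $V$, let $\angle(C,V)$ be the probability that a standard normal vector of $V$ lies in $C$. In particular, $\angle(\{0\},\{0\})=1$.

Let $\F$ be a nonempty closed face of $K$, possibly $K$ itself. Write $\aff\F=x_\F+L$, where $L$ is a subspace and $x_\F\perp L$. Let $0^+\F$ be the recession cone of $\F$, and let $N_\F$ be the normal cone of $K$ at the points of the relative interior $\ri\F$. The cone $N_\F$ spans $L^\perp$. In $\R^{n+1}$ consider the span $\widehat L$ of $\F\times\{1\}$ and the cone
$$\widehat N_\F=\{(u,-\langle u,x_\F\rangle):u\in N_\F\},$$
which spans $\widehat L^\perp$. We attach three angles to $\F$:
$$\alpha(\F)=2\angle\big(\R_+(\F\times\{1\}),\widehat L\big),\qquad \beta(\F)=\angle(0^+\F,L),\qquad \gamma(\F)=\angle(\widehat N_\F,\widehat L^\perp).$$

\begin{theorem}\label{main}
For the bicriteria Gaussian problem on any nonempty polyhedral convex set $K$, almost surely $\chi(\Sol)=\chi(\Sol^w)$, and
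\begin{equation}\label{formula}
\E\chi(\Sol)=\sum_{\dim\F\ \mathrm{even}}\alpha(\F)\gamma(\F)+\sum_{\F}a_{\dim\F}\,\beta(\F)\gamma(\F).
\end{equation}
The first sum is the probability that $\Phi(\xi)\neq\emptyset$ for a fixed weight $\xi$.
\end{theorem}

\begin{proof}
The idea is that every component is an arc, so that it suffices to count extremities.

\claim{1}{Almost surely $\G$ is a one-dimensional topological manifold with boundary (possibly empty), and its interior is $\G^\circ$.}

This is the usual transversality argument of path-following methods. Let $\Pi$ be the metric projection onto $K$. By Robinson \cite{Rob}, the sets $\F+N_\F$ are the $n$-cells of a polyhedral complex covering $\R^n$, and $\Pi$ is affine on each cell. The map $(\theta,x)\mapsto(\theta,x-F_\theta(x))$ is a homeomorphism of $\G$ onto the zero set in $[0,\pi/2]\times\R^n$ of
$$\Psi(\theta,w)=M_\theta\Pi w+q_\theta+w-\Pi w.$$
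Its inverse is $(\theta,w)\mapsto(\theta,\Pi w)$.

For a cell $\Sigma$ of any dimension, extending $\Pi|_\Sigma$ affinely gives a smooth map $\Psi_\Sigma$ on $\R\times\aff\Sigma$. The map $(q_1,q_2)\mapsto q_\theta$ is onto for every $\theta$. By parametric transversality, almost surely $0$ is a regular value of each $\Psi_\Sigma$ and of its restrictions to $\theta=0$ and $\theta=\pi/2$.

Consequently, $\Psi$ has no zeros over cells of dimension at most $n-2$. Its zeros over $(n-1)$-cells have $0<\theta<\pi/2$ and form a discrete semi-algebraic set, hence a finite one. At such a zero, the smooth curves $\Psi_\Sigma=0$ of the two adjacent $n$-cells cross the common wall transversally, so each cell contributes exactly one half-arc. Over the interior of an $n$-cell the zero set is a smooth curve, transversal to $\theta=0$ and $\theta=\pi/2$. This proves the claim, and Lemma \ref{graph} applies.

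\claim{2}{Almost surely $2\chi(\G)$ is the number of boundary points of $\G$ plus the number of its ends.}

As $\G$ is closed, it suffices to exclude a component homeomorphic to a circle. The sets $\{\theta\}\times\Phi(\theta)$ are convex, so such a component would contain each of them that it meets. Then $\theta$ would be a continuous function on a circle with connected level sets, hence a constant. The component would be convex, which is absurd.

\smallskip
Fix a face $\F$ of dimension $j$. Let $\G_\F$ be the graph of the problem with the same operators and the constraint set $\aff\F$. Let $\widehat A_i$ be the compression of $A_i$ to $\widehat L$. By \eqref{homog}, for $x\in\aff\F$ one has
$$(\theta,x)\in\G_\F\iff F_\theta(x)\in L^\perp\iff\widehat A_\theta(x,1)=0.$$
Complete an orthonormal basis of $L\times\{0\}$ to one of $\widehat L$ by the normalized vector $(x_\F,1)$. In this basis $\widehat A_1,\widehat A_2$ are independent Gaussian matrices. So the substitution $x=x_\F+(1+|x_\F|^2)^{1/2}x'$ turns $\G_\F$ into the graph of an unconstrained Gaussian problem in $L\cong\R^j$.

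Call a point of $\G_\F$ \textit{admissible} if
\begin{equation}\label{adm}
x\in\ri\F,\qquad -A_\theta(x,1)\in\ri\widehat N_\F.
\end{equation}
These points correspond to the zeros of $\Psi$ over the interior of $\F+N_\F$. By the proof of Claim 1, $\G$ is the disjoint union of the admissible parts of the $\G_\F$ and of finitely many non-boundary points. All these sets are semi-algebraic. Hence the boundary points of $\G$ are the admissible boundary points of the $\G_\F$, and the ends of $\G$ are the eventually admissible ends of the $\G_\F$, each occurring once.

The blocks of $A_1,A_2$ that map $\widehat L$ to $\widehat L^\perp$ are independent of the compressions. Therefore:
\begin{itemize}
\item[$(*)$] If $\theta$ and a unit vector $z\in\ker\widehat A_\theta$ are determined by $\widehat A_1,\widehat A_2$, then, given these matrices, $A_\theta z$ is standard normal in $\widehat L^\perp$.
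\end{itemize}

\claim{3}{The mean number of admissible points of $\G_\F$ over $\theta=0$, or over $\theta=\pi/2$, is $\alpha(\F)\gamma(\F)$ for even $j$ and $0$ for odd $j$.}

For odd $j$, the matrix $\widehat A_\theta$ is almost surely invertible. For even $j$, its kernel is a uniformly distributed line in $\widehat L$, which meets $\ri\F\times\{1\}$ with probability $\alpha(\F)$. By $(*)$, the second condition in \eqref{adm} then has conditional probability $\gamma(\F)$.

\claim{4}{The mean number of eventually admissible ends of $\G_\F$ is $2a_j\beta(\F)\gamma(\F)$.}

We may assume $j\ge1$. Let $\theta\to\bar\theta$ and $x/|x|\to v\in L$ along an end. Then $\widehat A_{\bar\theta}(v,0)=0$ and $A_\theta(x,1)/|x|\to A_{\bar\theta}(v,0)$. The end is eventually admissible if $v$ is interior to $0^+\F$ in $L$ and $-A_{\bar\theta}(v,0)\in\ri\widehat N_\F$. It is not if $v\notin0^+\F$ or $-A_{\bar\theta}(v,0)\notin\widehat N_\F$.

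The mean counting measure of the directions $v$ is invariant under the orthogonal group of $L$, and its mass is $2a_j$ by Theorem \ref{free}. So on average $2a_j\beta(\F)$ ends have $v$ in the interior of $0^+\F$, and almost surely none has $v$ on its boundary. By $(*)$, for each end the vector $-A_{\bar\theta}(v,0)$ lies in $\ri\widehat N_\F$ with conditional probability $\gamma(\F)$, and on the relative boundary with probability $0$. The claim follows.

\smallskip
Claims 2--4 give \eqref{formula}. Finally, the set $\Phi(\theta)$ at $\theta=0$ is convex and almost surely finite. Its mean cardinality, which is the first sum, is therefore the probability that it is nonempty.
\end{proof}

\begin{remark}
For $K=\R^n_+$, every term of the first sum in \eqref{formula} equals $2^{-n}$. This agrees with the theorem of Roberts and Brandl \cite{Br} for the game with payoff matrix $-A_\xi$. The second sum has no counterpart for a single criterion.
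\end{remark}

Now let $K$ be a polyhedral cone, let $g$ be standard normal in $\R^n$, and let $\Pi$ be the projection onto $K$. The \textit{intrinsic volume} $v_j(K)$ is the probability that $\Pi g$ lies in the relative interior of a $j$-dimensional face. The \textit{Gaussian width} is $\mathrm w(K)=\E|\Pi g|\le\sqrt n$.

\begin{theorem}\label{cone}
For the bicriteria Gaussian problem on a polyhedral cone $K$,
$$\E\chi(\Sol)=\sum_{j=0}^nv_j(K)\,\mu_j\qquad\text{and}\qquad \frac{\mathrm w(K)}{\sqrt{2\pi}}\le\E\chi(\Sol)\le1+\frac{\mathrm w(K)}{\sqrt{2\pi}}.$$
Among polyhedral cones that are not subspaces, $\E\chi(\Sol)$ is nondecreasing with respect to inclusion.
\end{theorem}

\begin{proof}
Here $x_\F=0$, so $\alpha(\F)=\beta(\F)=\angle(\F,L)$ and $\gamma(\F)=\angle(N_\F,L^\perp)$. The product $\beta(\F)\gamma(\F)$ is the Gaussian measure of $\F+N_\F$, and \eqref{formula} becomes the stated identity.

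Given that $g\in\F+N_\F$ with $\dim\F=j$, the number $|\Pi g|$ is distributed as the norm of a standard normal vector in $\R^j$. If $l_j$ is the mean of that norm, then $\mathrm w(K)=\sum_jv_j(K)l_j$. Since $l_{2s}=\sqrt{2\pi}\,a_{2s}$ and $0\le l_{2s}-l_{2s-1}\le1$, we have $0\le\mu_j-l_j/\sqrt{2\pi}\le1$ for all $j$. The two bounds follow.

Let $K$ not be a subspace, and put $h_k=v_k+v_{k+2}+\cdots$ for $1\le k\le n$. The conic Crofton formula (see \cite[Section 5]{ALMT}) says that $2h_k(K)$ is the probability that a uniformly random subspace of codimension $k-1$ meets $K\setminus\{0\}$. So $h_k$ is monotone in $K$, and $h_1=1/2$. With $a_{-1}=0$, the identity can be written as
$$\E\chi(\Sol)=\frac12+\sum_{k=1}^n(a_k-a_{k-2})\,h_k(K),$$
and all the coefficients are positive.
\end{proof}

\begin{remark}
For the orthant, $\E\chi(\Sol)=2^{-n}\sum_j\binom nj\mu_j\sim\sqrt{n/(4\pi)}$. The first values are $3/4$ for $n=1$ and $7/8$ for $n=2$.
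\end{remark}

When the constraints are not homogeneous, their position matters.

\begin{theorem}\label{inhom}
Consider bicriteria Gaussian problems.
\begin{itemize}
\item[\rm(a)] If the affine hull of every unbounded face of $K$ is within distance $R$ of the origin, then $\E\chi(\Sol)\le1+a_n\sqrt{1+R^2}$.
\item[\rm(b)] For every even $p\ge4$ there is a set $K\subset\R^3$, defined by $p$ linear inequalities, for which $\E\chi(\Sol)>p/16$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The first sum in \eqref{formula} is at most $1$, and bounded faces contribute nothing to the second. On $L^\perp$, the map $u\mapsto(u,-\langle u,x_\F\rangle)$ does not decrease norms and has Jacobian $(1+|x_\F|^2)^{1/2}$. Hence $\gamma(\F)\le\sqrt{1+R^2}\,\angle(N_\F,L^\perp)$ for unbounded $\F$. The product $\beta(\F)\angle(N_\F,L^\perp)$ is the Gaussian measure of the recession cone of $\F+N_\F$. These recession cones have disjoint interiors because the cells do. So the products sum to at most $1$.

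(b) With indices modulo $p$, put $c_k=(\cos\frac{2\pi k}p,\sin\frac{2\pi k}p,1)$, $b_k=(-1)^k\sqrt2$ and
$$K=\{x\in\R^3:\langle c_k,x\rangle\le b_k,\ k=1,\dots,p\}.$$
The $c_k$ are consecutive vertices of a convex polygon. So some vector $u_k$ is orthogonal to $c_k$ and $c_{k+1}$ and has negative scalar product with every other $c_l$. Far in the direction $u_k$, the line on which constraints $k$ and $k+1$ are active satisfies the other constraints strictly. It therefore contains an edge $\F_k$ of $K$ with $0^+\F_k=\R_+u_k$, and $\beta(\F_k)=1/2$.

The cone $\widehat N_{\F_k}$ is generated by $(c_k,-b_k)$ and $(c_{k+1},-b_{k+1})$. Their scalar product is $\cos(2\pi/p)-1<0$, so $\gamma(\F_k)>1/4$. Since $a_1=1/2$, each of the $p$ edges contributes more than $1/16$ to \eqref{formula}.
\end{proof}

\begin{remark}
The second closing question of \cite{H1} asks whether the maximal number of components is bounded in $p$ for fixed $m$ and $n$. By (b) it is not, for either solution set, when $m=2$ and $n=3$.
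\end{remark}

\section{The mean number of connected components for several criteria}

In this section $K=\R^n$ and $m\ge2$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $m$ and may change from line to line.

\begin{theorem}\label{many}
For the unconstrained Gaussian problem with $m$ criteria, almost surely $\chi(\Sol)=\chi(\Sol^w)$. For all sufficiently large $n$,
$$c\,n^{(m-1)/2}\le\E\chi(\Sol)\le C\,n^{(m-1)/2}.$$
\end{theorem}

For a nonempty set $I\subset\{1,\dots,m\}$, let $S_I$ be the unit sphere of the coordinate subspace $\R^I$. By parametric transversality in $q_1,\dots,q_m$, almost surely
\begin{equation}\label{regular}
0\text{ is a regular value of }(\xi,x)\mapsto F_\xi(x)\text{ on }S_I\times\R^n\text{ for every }I.
\end{equation}
Then $\G$ is a manifold with corners whose interior is $\G^\circ$. By Lemma \ref{graph}, the theorem reduces to the next two propositions.

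\begin{proposition}\label{upper}
For large $n$, one has $\E\chi(\G)\le Cn^{(m-1)/2}$.
\end{proposition}

\begin{proof}
By \eqref{homog}, $\G$ is homeomorphic to
$$\{(\xi,z)\in S_+\times S^n:\ A_\xi z=0,\ \langle h,z\rangle>0\}$$
with $h=e_{n+1}$. By orthogonal invariance we may take instead a standard normal vector $h$ independent of the $A_i$.

On each component $\langle h,z\rangle$ attains its maximum, because its positive superlevel sets are compact. By the convexity of $\Phi(e_i)$, at most $m$ components contain a point at which $\xi$ is a coordinate vector. For any other component, take a maximum point $(\xi,z)$ and let $I$ be the support of $\xi$. Then $|I|=d+1$ with $1\le d\le m-1$. By \eqref{regular}, there is a Lagrange multiplier $y\perp z$ such that $(\xi,z,y)$ is a critical point of
$$\mathcal L(\xi,z,y)=\langle h,z\rangle+\langle y,A_\xi z\rangle$$
on $S_I\times S^n\times\R^{n+1}$. If $y=0$, then $h$ is parallel to $z$ and $\sum_i\xi_iA_ih=0$. For $n\ge m$ this almost surely does not happen. It thus suffices to prove $\E\mathcal N\le Cn^{d/2}$, where $\mathcal N$ is the number of critical points of $\mathcal L$ on
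$$X=\{(\xi,z,y):\ \xi\in S_I,\ z\in S^n,\ 0\ne y\perp z\}.$$

We use the Kac--Rice formula \cite[Theorem 6.2]{AW}. If $\nabla\mathcal L$ has a nondegenerate normal law at every point and $\mathcal L$ is almost surely a Morse function, then $\E\mathcal N$ is the integral over $X$ of the density of $\nabla\mathcal L$ at $0$ times $\E[\,|\det\nabla^2\mathcal L|\mid\nabla\mathcal L=0]$. The first hypothesis is checked below, and it implies the second by parametric transversality. With respect to the measure $d\xi\,dz\,dy$, the integrand depends only on $r=|y|$, by invariance.

Number the criteria in $I$ by $0,\dots,d$, and consider the point $\xi=(1,0)$, $z=e_{n+1}$, $y=re_n$. Introduce local coordinates $(t,u,w)\in\R^d\times\R^n\times\R^n$ by normalizing $(1,t)$ and $(u,1)$ to obtain $\xi$ and $z$, and projecting $(re_n+w,0)$ onto $z^\perp$ to obtain $y$. Their Jacobian at the origin is $1$. With $h=(h',\lambda)$, we have
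$$\mathcal L=\frac{\lambda+\langle h',u\rangle}{\sqrt{1+|u|^2}}+\frac{\langle re_n+w,\ F_0(u)+\sum_{i=1}^dt_iF_i(u)\rangle}{\sqrt{(1+|t|^2)(1+|u|^2)}}.$$
At the origin, $\partial_{t_i}\mathcal L=r\langle q_i,e_n\rangle$, $\nabla_u\mathcal L=h'-rM_0e_n$ and $\nabla_w\mathcal L=q_0$. All these coordinates are independent. With $k=n-1$, their joint density at $0$ is
\begin{equation}\label{density}
(2\pi)^{-n-d/2}\,r^{-d}(1+r^2)^{-k/2}.
\end{equation}

From now on we condition on the vanishing of this gradient. Then
$$M_0e_n=(1+r^2)^{-1/2}(g_0,0),\qquad M_i^Te_n=(g_i,0),\qquad q_i=(b_i,0)\quad(1\le i\le d).$$
Here the $g_i$ and $b_i$ are standard normal in $\R^k$, the leading $k\times k$ block $B$ of $M_0$ is Gaussian, $\lambda$ is standard normal, and all of them are independent. Write $u=(u',u_n)$ and $w=(w',w_n)$. The quadratic part of $\mathcal L$ is
$$-\frac\lambda2|u|^2+\langle w',Bu'\rangle+\frac{u_n\langle g_0,w'\rangle-w_n\langle g_0,u'\rangle}{\sqrt{1+r^2}}+\sum_{i=1}^dt_i\big(r\langle g_i,u'\rangle+\langle b_i,w'\rangle\big).$$
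Put $\kappa=(\sqrt n/r)^{1/2}$ and $\widetilde B=\sqrt nB$. Replace $u'$, $w'$, $t$, $w_n$ by $\kappa u'$, $r\kappa w'$, $t/(r\kappa)$, $\sqrt{1+r^2}\,w_n/\kappa$. The form becomes
\begin{equation}\label{form}
\begin{split}
&-\frac\lambda2(\kappa^2|u'|^2+u_n^2)+\langle w',\widetilde Bu'\rangle+\kappa'u_n\langle g_0,w'\rangle-w_n\langle g_0,u'\rangle\\
&\qquad+\sum_{i=1}^dt_i\big(\langle g_i,u'\rangle+\langle b_i,w'\rangle\big),
\end{split}
\end{equation}
where $\kappa'=r\kappa/\sqrt{1+r^2}\le\kappa$. If $H$ is the Hessian of \eqref{form}, then
\begin{equation}\label{scaling}
|\det\nabla^2\mathcal L|=n^{-k}(r\sqrt n)^d\,\frac{\kappa^2}{1+r^2}\,|\det H|.
\end{equation}

Put $\ell=d+2$ and
\begin{equation}\label{D}
D(\zeta)=\det(\widetilde B+\zeta\,\mathrm{Id})=\sum_{|S|\ \mathrm{even}}\pf^2(\widetilde B_S)\,\zeta^{k-|S|},
\end{equation}
where $\widetilde B_S$ denotes the principal submatrix on $S\subset\{1,\dots,k\}$.

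\claim{1}{One has $\E|\det H|\le C(1+\kappa)^{4\ell}\,\E D(2)^2$.}

Since $\widetilde B$ may be singular, we shift it. Let $H(\zeta)$ be the Hessian of \eqref{form} with $\widetilde B+\zeta\,\mathrm{Id}$ in place of $\widetilde B$. Take $\zeta=e^{\mathrm i\phi}$ with $\cos\phi\ne0$, and put $R=(\widetilde B+\zeta\,\mathrm{Id})^{-1}$. The block of $H(\zeta)$ corresponding to $(u',w')$ has determinant of modulus $|D(\zeta)|^2\le D(1)^2$, and its inverse is
$$\begin{bmatrix}0&R\\R^T&\lambda\kappa^2R^TR\end{bmatrix}.$$
Its Schur complement has order $\ell$. Apart from one term $-\lambda$, each entry of the complement is a sum of at most three expressions $g^TYg'$, with coefficients bounded by $(1+|\lambda|)(1+\kappa)^4$. Here $Y\in\{R,R^T,R^TR\}$, and $g,g'$ are among the vectors $g_i,b_i$.

Let $\mathrm i\omega_1,\dots,\mathrm i\omega_k$ be the eigenvalues of $\widetilde B$, and let $\Theta=\sum_j(1+\omega_j^2)^{-1}$. For real $\omega$,
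$$|\zeta+\mathrm i\omega|^2\ge(1-|\sin\phi|)(1+\omega^2)\ge\tfrac12\cos^2\phi\,(1+\omega^2).$$
As $R$ is normal, its Frobenius norm satisfies $\|R\|^2\le2\Theta/\cos^2\phi$. Skew-symmetry gives $R+R^T=2\zeta R^TR$, whence $|\tr R|=|\tr R^TR|\le\|R\|^2$. So each of the three matrices $Y$ satisfies
$$|\tr Y|+\|Y\|\le C(1+\Theta)/\cos^2\phi.$$

Given $B$ and $\lambda$, the second moment of $|g^TYg'|$ is at most $|\tr Y|^2+2\|Y\|^2$. The $L^\ell$ norm of a quadratic polynomial in normal variables is at most $C$ times its $L^2$ norm \cite[Theorem 5.10]{J}. Expanding the determinant of the complement and using H\"older's inequality, we get
$$\E|\det H(\zeta)|\le C(1+\kappa)^{4\ell}(\cos\phi)^{-2\ell}\,\E\big[D(1)^2(1+\Theta)^\ell\big].$$
Now $\det H$ is the average of the polynomial $(1+\zeta^2)^{2\ell}\det H(\zeta)$ over the unit circle, where $|1+\zeta^2|=2|\cos\phi|$. This removes the singular factor. Finally,
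$$\frac{D(2)^2}{D(1)^2}=\prod_j\Big(1+\frac3{1+\omega_j^2}\Big)\ge e^\Theta\ge c(1+\Theta)^\ell,$$
and the claim is proved.

\claim{2}{One has $\E D(2)^2\le e^4\,n^{k+1/2}\,k!$.}

For even $j\le k$,
$$(j-1)!!\,(j+1)!!=(j+1)\,j!\binom j{j/2}2^{-j}\le j!\sqrt{j+1}\le j!\sqrt n.$$
Also $\binom kj\sqrt{j!}\le\sqrt{k!}\,n^{(k-j)/2}/(k-j)!$. By \eqref{D}, \eqref{moments} and Minkowski's inequality,
$$(\E D(2)^2)^{1/2}\le n^{1/4}\sum_{j\ \mathrm{even}}\binom kj2^{k-j}n^{j/2}\sqrt{j!}\le n^{k/2+1/4}\sqrt{k!}\sum_{i\ge0}\frac{2^i}{i!},$$
as claimed.

\smallskip
The volumes of unit spheres satisfy $|S^n|\,|S^{n-1}|=2(2\pi)^n/k!$. We integrate over $y$ in polar coordinates, insert \eqref{density}, \eqref{scaling} and the two claims, and substitute $\tau=\kappa^2=\sqrt n/r$:
\begin{align*}
\E\mathcal N&\le Cn^{d/2}\int_0^\infty(1+r^{-2})^{-k/2}\kappa^2(1+\kappa)^{4\ell}\,\frac{\sqrt n\,dr}{r^2}\\
&=Cn^{d/2}\int_0^\infty(1+\tau^2/n)^{-k/2}\,\tau(1+\sqrt\tau)^{4\ell}\,d\tau.
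\end{align*}
For $n\ge n_1:=4\ell+6$ one has $(1+\tau^2/n)^{k/2}\ge(1+\tau^2/n_1)^{n_1/4}$. So the last integral is bounded independently of $n$.
\end{proof}

\begin{proposition}\label{lower}
For large $n$, one has $\E\chi(\G)\ge c\,n^{(m-1)/2}$.
\end{proposition}

\begin{proof}
Put $d=m-1$. For an orthonormal basis $\xi^0,\dots,\xi^d$ of $\R^m$, let
$$\xi(\tau)=\xi^0+n^{-1/2}\sum_{i=1}^d\tau_i\xi^i.$$
After normalization, the weights with $|\tau|\le\varepsilon$ form a spherical cap $U$. If $\varepsilon\le1$ and $n$ is large, $S_+$ contains at least $cn^{d/2}$ disjoint caps of this size. So it suffices to find $\varepsilon=\varepsilon(m)\le1$ such that, for each cap $U\subset S_+$, with probability at least $c$ a whole component of $\G$ lies over $U$.

Let $\nu=2s+1$ be the odd number in $\{n-1,n\}$. Let $M'_\xi$ be the leading block of $A_\xi$ of order $\nu$, and let $h_\xi$ consist of the first $\nu$ entries of column $\nu+1$ of $A_\xi$. The function
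$$f(\xi)=\langle W(M'_\xi),h_\xi\rangle$$
equals $\pf A_\xi$ for odd $n$ and $\pf M_\xi$ for even $n$. For even $n$, we also put $\tilde f(\xi)=\langle(W(M'_\xi),0),q_\xi\rangle$. Given the blocks $M'_\xi$, this is an independent copy of $f$.

\claim{1}{Suppose that $W(M'_\xi)\ne0$ on $U$, that $f(\xi^0)>0$, and that $f<0$ on $\partial U$. If $n$ is even, suppose also that $\tilde f>0$ on $U$. Then a component of $\G$ lies over $U$.}

For odd $n$ and $\xi\in U$, the set $\Phi(\xi)$ is nonempty exactly when $f(\xi)=0$. This happens somewhere in $U$, but not on $\partial U$. So the part of $\G$ over $U$ is nonempty, open and closed.

Let $n$ be even. At a zero of $f$ in $U$, the vector $(W(M'_\xi),0)$ lies in the kernel of $M_\xi$ and is not orthogonal to $q_\xi$, so $\Phi(\xi)=\emptyset$. Hence the part of $\G$ over $\{\xi\in U:f(\xi)\ge0\}$ is open and closed. It is nonempty because $M_{\xi^0}$ is invertible. The claim follows.

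\smallskip
Let $\sigma_1<\dots<\sigma_s$ be associated with $M'_{\xi^0}$ as in Theorem \ref{spec}. By that theorem and \eqref{inverse}, there is $\Lambda=\Lambda(m)\ge1$ such that, for large $n$,
\begin{equation}\label{good}
\sum_i\sigma_i^{-2}\le\Lambda n,\qquad\sqrt n\,\sigma_{2d}\le\Lambda
\end{equation}
with probability at least $1/2$. We condition on a matrix $M'_{\xi^0}$ satisfying \eqref{good}. After a rotation of $\R^\nu$, which preserves the law of the remaining data,
$$M'_{\xi^0}=\begin{bmatrix}B&0\\0&0\end{bmatrix},\quad B=\bigoplus_{i=1}^s\begin{bmatrix}0&\sigma_i\\-\sigma_i&0\end{bmatrix},\quad M'_{\xi^i}=\begin{bmatrix}B_i&b_i\\-b_i^T&0\end{bmatrix}\quad(1\le i\le d).$$
Consider the vector polynomial
$$V(\tau)=\frac{W(M'_{\xi(\tau)})}{\sigma_1\cdots\sigma_s}=\sum_{\mathbf j}V_{\mathbf j}\,\tau^{\mathbf j},\qquad V(0)=e_\nu,$$
where $\mathbf j$ runs over multi-indices.

\claim{2}{With $\rho=(6\Lambda d)^{-1/2}$, one has $\E\sum_{\mathbf j}|V_{\mathbf j}|^2\rho^{2|\mathbf j|}\le2$.}

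For $\tau\in\mathbb C^d$, the entries of $M'_{\xi(\tau)}-M'_{\xi^0}$ above the diagonal are independent and centered, with second absolute moment $|\tau|^2/n$. Expand the coordinates of $W$ as sums over matchings. A term is specified by a set $S\subset\{1,\dots,s\}$ and a matching of all but one of the $2|S|+1$ indices $\nu$, $2i-1$, $2i$ $(i\in S)$. It is, up to sign, the product of the $\sigma_i$ with $i\notin S$ and of the random entries in the matching. The unmatched index tells the coordinate.

Within one coordinate, different terms are different square-free monomials, so they are orthogonal. There are $(2|S|+1)!!\le3^{|S|}|S|!$ matchings for each $S$. By \eqref{good},
$$\E|V(\tau)|^2=\sum_S(2|S|+1)!!\prod_{i\in S}\frac{|\tau|^2}{n\sigma_i^2}\le\sum_{k\ge0}(3\Lambda|\tau|^2)^k.$$
Averaging over the torus $|\tau_1|=\dots=|\tau_d|=\rho$ gives the claim.

\claim{3}{With probability at least $c_1=c_1(m)>0$, there is $v\in\R^\nu$ with $|v|\le\Lambda$ such that $\langle v,V(\tau)\rangle$ has no constant or linear terms, and its quadratic part is at least $|\tau|^2$ on $\R^d$.}

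Put $\widetilde B=\sqrt nB$ and $u_j=\widetilde B^{-1}b_j$. Let $L_1$ be spanned by the first $2d$ coordinate vectors, and $L_2$ by the next $2d$. Both subspaces are invariant under $\widetilde B$, whose norm on them is at most $\Lambda$. Choose a unit vector $y\in L_1$ orthogonal to $b_1,\dots,b_d$, as a measurable function of these vectors. Put $v=(\widetilde B^Ty,0)$.

By \eqref{W}, near $\tau=0$ the vector $V(\tau)$ is a multiple, with factor $1+O(|\tau|)$, of
$$\Big(-\big(\widetilde B+\textstyle\sum_i\tau_iB_i\big)^{-1}\sum_j\tau_jb_j,\ 1\Big).$$
Since $y\perp b_j$, it follows that
$$\langle v,V(\tau)\rangle=\sum_{i,j}Y_{ij}\tau_i\tau_j+O(|\tau|^3),\qquad Y_{ij}=\langle B_i^Ty,u_j\rangle.$$
Given the $b_j$, the vectors $B_i^Ty$ are independent and standard normal in $y^\perp$. So the rows of $Y$ are independent centered normal vectors. Their covariance $\Sigma$ is the Gram matrix of the projections of the $u_j$ onto $y^\perp$.

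Let $P$ be the orthogonal projection onto $L_2\subset y^\perp$. With a probability $c_0>0$ depending only on $d$, one has $|P\sum_j\tau_jb_j|\ge|\tau|$ for all $\tau$. In that case $\Sigma\succeq\Lambda^{-2}\mathrm{Id}$. Also $\E\tr\Sigma\le d\|\widetilde B^{-1}\|^2\le2d\Lambda$ by \eqref{good}. Hence, with probability at least $c_0/2$, the matrix $\Sigma$ lies in the compact set
$$\{\Sigma\succeq\Lambda^{-2}\mathrm{Id},\ \tr\Sigma\le4d\Lambda/c_0\}.$$
On this set, the probability that $Y$ is within distance $1$ of $2\,\mathrm{Id}$ has a positive lower bound. This proves the claim.

\smallskip
By Claim 2 and Markov's inequality, with probability at least $c_1/2$ the conclusion of Claim 3 holds together with $|V_{\mathbf j}|\le2c_1^{-1/2}\rho^{-|\mathbf j|}$ for all $\mathbf j$. We condition on blocks $M'_{\xi^i}$ with these properties. Summing the tails of the series, we find $\varepsilon\in(0,\rho/2]$, depending only on $m$, such that
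$$\sum_{\mathbf j}|V_{\mathbf j}|\varepsilon^{|\mathbf j|}\le C,\qquad|V(\tau)-e_\nu|\le\tfrac14,\qquad\langle v,V(\tau)\rangle\ge\tfrac34|\tau|^2\qquad(|\tau|\le\varepsilon).$$
In particular, $W(M'_\xi)\neq0$ on $U$. The vector $v^*=e_\nu/4-v/\varepsilon^2$ has norm at most $C$, and
$$\langle v^*,V(0)\rangle=\tfrac14,\qquad\langle v^*,V(\tau)\rangle\le-\tfrac14\quad\text{for }|\tau|=\varepsilon.$$

The vectors $h_{\xi^0},\dots,h_{\xi^d}$ are still independent and standard normal. Separating the coordinate $\eta$ of $h_{\xi^0}$ along $v^*$, we get
$$\frac{f(\xi(\tau))}{\sigma_1\cdots\sigma_s}=\eta\,\frac{\langle v^*,V(\tau)\rangle}{|v^*|}+\Xi(\tau),$$
where $\Xi$ is independent of $\eta$ and
$$\E\sup_{|\tau|\le\varepsilon}|\Xi(\tau)|\le(1+d)\sum_{\mathbf j}|V_{\mathbf j}|\varepsilon^{|\mathbf j|}\le C_1$$
for some $C_1=C_1(m)$. With probability at least $c$ one has $\sup|\Xi|\le2C_1$ and $\eta>8C_1|v^*|$. Then $f(\xi^0)>0$ and $f<0$ on $\partial U$.

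For even $n$, the same argument with $e_\nu$ in place of $v^*$ shows that, independently and with probability at least $c$, one has $\tilde f>0$ on $U$. Altogether, the hypotheses of Claim 1 hold with a probability bounded below in terms of $m$.
\end{proof}

\begin{remark}
The unconstrained example of \cite{H1} extends to $m$ criteria. For $n=2s$, take $M_\xi$ block diagonal, with $s$ skew-symmetric $2\times2$ blocks given by linear forms in $\xi$, and take all $q_i=(1,\dots,1)$. Then $\G$ is homeomorphic to the complement of $s$ hyperplanes in $S_+$, which can have $\sum_{i<m}\binom si$ components. The mean in Theorem \ref{many} has the order of the square root of this number.
\end{remark}

\begin{remark}
For odd $n$, the proofs also show that the Gaussian Pfaffian hypersurface $\{\xi\in S^{m-1}:\pf A_\xi=0\}$ has on average between $cn^{(m-1)/2}$ and $Cn^{(m-1)/2}$ components. The lower bound comes from the sign changes in Proposition \ref{lower}. For the upper bound, choose a point and a unit kernel vector in each component of the part of the hypersurface in $S_+$. Almost surely none of these vectors is orthogonal to the vector $h$ of Proposition \ref{upper}, so that part has on average at most $\E\chi(\G)$ components. The other orthants are treated in the same way.
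\end{remark}

Two questions remain open.

\begin{question}
For $m\ge3$, does $n^{-(m-1)/2}\,\E\chi(\Sol)$ converge in the unconstrained case, at least along each parity of $n$? For $m=2$ the limit is $1/\sqrt{2\pi}$.
\end{question}

\begin{question}
For $m\ge3$, what is the order of $\E\chi(\Sol)$ on the orthant $\R^n_+$?
\end{question}

\end{document}
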